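# A Greedy Proof of Strong Duality for Robust Optimization with Known Marginals

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt gave a dual formula for the worst-case expected loss over distributions that have prescribed one-dimensional marginals and lie within a given transport cost of a nominal distribution. We prove it by choosing points greedily and taking one weak limit of their empirical distributions. The only estimate is a telescoping sum of squares. No separation theorem, minimax theorem, measurable selection or earlier duality result is used. The proof covers lower semicontinuous transport costs and upper semicontinuous losses that are bounded above; the original growth condition implies this bound whenever the ground metric is bounded. The data space may be closed, or relatively closed in a product of Borel sets. Two examples show that the formula, with bounded dual potentials, can fail for an unbounded ground metric or an arbitrary Borel data space. For upper semicontinuous losses that are not bounded above, the same argument determines the dual value exactly.

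*Key words:* distributionally robust optimization; Wasserstein distance; known marginals; strong duality; greedy method

## 1. Introduction

A decision maker often knows the distribution of each individual risk but has only a rough model of how the risks interact. Gao and Kleywegt (2017) hedge against every joint distribution that has the known marginals $F_1,\dots,F_K$ and whose dependence structure is close to that of a nominal distribution $\nu$. For a loss $\Psi$ on a data space $\Xi\subset\mathbb R^K$, the worst-case expected loss is

$$v_P:=\sup_{\mu}\Big\{\int_\Xi\Psi\,d\mu:\ \mu\text{ has marginals }F_1,\dots,F_K,\ \ W_p(\mu,\nu)\le\rho\Big\}, \tag{1}$$

where $W_p^p$ is the optimal transport cost for a function $c$ that compares ranks. Their main theorem identifies $v_P$ with the infimum $v_D$ of

$$J(\lambda,f):=\lambda\rho^p+\sum_{k=1}^K\int f_k\,dF_k+\int_\Xi\sup_{\xi\in\Xi}\Big[\Psi(\xi)-\sum_{k=1}^Kf_k(\xi_k)-\lambda c(\xi,\zeta)\Big]\nu(d\zeta) \tag{2}$$

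over multipliers $\lambda\ge0$ and bounded potentials $f=(f_1,\dots,f_K)$. The inequality $v_P\le v_D$ is routine, so the theorem comes down to one question:

> *Knowing only that $J$ never falls below $v_D$, how can one produce a feasible distribution with expected loss at least $v_D$?*

Sections 1.1 and 1.2 review the existing answers, and Section 1.3 describes ours.

### 1.1. The Proof through a Dual Minimizer

Gao and Kleywegt (2017) begin with a compact space and Lipschitz data. They obtain a dual minimizer by convexification and the Arzelà–Ascoli theorem. They then compute subdifferentials along finitely many perturbations, convert the optimality conditions into transport kernels by measurable selection, and pass to a limit. Two further approximations are used to remove the Lipschitz and compactness assumptions. Much of this work concerns the dual minimizer, which the theorem itself does not mention.

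### 1.2. Proofs through Other Duality Theorems

Eckstein et al. (2020) give a second proof for continuous costs, which also allows Polish factor spaces and convex penalties. They express the dual as an inf-convolution of two convex functionals and establish continuity from above. They compute the conjugates with a result of Bartl et al. (2020), and conclude by a representation theorem of Bartl et al. (2019).

One could also dualize the transport budget by a Legendre transform, as Zhang et al. (2022) do without marginal constraints, and then invoke the multi-marginal duality of Kellerer (1984). Zaev (2014) treats linear side constraints in a similar way, through a minimax theorem. Such arguments leave the hard part to Kantorovich duality, which is the case of (1) in which the budget is inactive. Direct proofs of that duality, such as those of Edwards (2010) and Zaev (2014), extend a functional by the Hahn–Banach theorem and then identify it with a measure. Semicontinuous data require another approximation.

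### 1.3. Our Approach: Greedy Selection of Points

We write the marginal constraints and the budget as a single list of inequalities $\int g_j\,d\gamma\le0$ for a coupling $\gamma$. Whatever nonnegative prices are put on finitely many of them, some point has loss net of prices almost $v_D$ or more. We choose such points one after another, pricing each constraint by its accumulated violation. One inequality then shows that the empirical distribution of the points is nearly feasible and has expected loss almost $v_D$ or more.

The recursion is classical. It is a form of the dual subgradient method with primal averaging (Nedić and Ozdaglar 2009) and of the drift-plus-penalty method (Neely 2014). Its quadratic potential comes from approachability and regret matching (Blackwell 1956, Hart and Mas-Colell 2000). Herding (Welling 2009) also matches moments by choosing points greedily, and Freund and Schapire (1999) prove the finite minimax theorem by running a learning algorithm.

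Within optimal transport, Alfonsi et al. (2021) relax marginal constraints to finitely many moments. The closest proof in spirit is that of Korman et al. (2013) for capacity-constrained transport. They avoid the Hahn–Banach theorem by solving a quadratically penalized problem and taking potentials proportional to the constraint violations. The argument here needs no optimizer of any auxiliary problem.

### 1.4. Our Contributions

1. We use this recursion to prove $v_P=v_D$ and the existence of a worst-case distribution (Theorem 1). The loss is upper semicontinuous and bounded above, and $\Xi$ is relatively closed in a product of Borel sets. On such spaces this includes the theorem of Gao and Kleywegt (2017) for every bounded ground metric. There is no preliminary compact or continuous case.
2. The original statement does not say that the ground metric is bounded, and it names no condition on $\Xi$. We show that, with bounded potentials, it is false if either is left unrestricted (Examples 1 and 2).
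3. On the same spaces, we compute $v_D$ for every upper semicontinuous loss and every ground metric (Proposition 1). This settles the remaining cases allowed by the original growth condition.

## 2. Couplings and Weak Convergence

Section 2.1 makes the two problems precise. Section 2.2 lists the facts about weak convergence that the proof uses.

### 2.1. The Primal and Dual Problems

Let $\nu$ be a Borel probability measure on a Borel set $\Xi\subset\mathbb R^K$, with marginals $F_1,\dots,F_K$. We use the same symbol for a marginal and its distribution function, and write $F(\xi)=(F_1(\xi_1),\dots,F_K(\xi_K))$. Fix $p\ge1$ and $\rho\ge0$, and put $r:=\rho^p$ and $Z:=\Xi\times\Xi$.

Given a ground metric $\mathsf d$ on $[0,1]^K$, let $\mathsf d_F$ be the lower semicontinuous envelope of $\mathsf d(F(\xi),F(\zeta))$ on $Z$. As in Gao and Kleywegt (2017, Section 2.2), the constraint on copulas is expressed on the data space through the cost $c:=\mathsf d_F^p$.¹ Our proofs use only that

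$$c:Z\to[0,\infty]\text{ is lower semicontinuous and vanishes on the diagonal.}$$

We set $0\cdot\infty=0$.

**Definition 1 (Feasible couplings).** Let $\Gamma$ be the set of probability measures $\gamma(d\xi,d\zeta)$ on $Z$ under which each $\xi_k$ has law $F_k$, $\zeta$ has law $\nu$, and $\int c\,d\gamma\le r$.

The set $\Gamma$ contains the diagonal coupling of $\nu$ with itself. Since $W_p^p(\mu,\nu)$ is the minimum of $\int c\,d\gamma$ over couplings of $\mu$ and $\nu$, problem (1) reads

$$v_P=\sup_{\gamma\in\Gamma}\int\Psi(\xi)\,\gamma(d\xi,d\zeta).$$

Let $\Xi_k$ be the $k$-th projection of $\Xi$, and let $B(\Xi_k)$ be the space of bounded Borel functions on it.² The dual value is

$$v_D:=\inf\{J(\lambda,f):\ \lambda\ge0,\ f_k\in B(\Xi_k)\}.$$

The last integral in (2) is taken with respect to the completion of $\nu$.³ It equals $+\infty$ when the positive part of its integrand is not integrable.

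### 2.2. Three Facts on Weak Convergence

The following statements about probability measures on $\mathbb R^q$ are standard (see Billingsley 1999).

**(W1)** There is a countable set $\mathcal D_q$ of bounded continuous functions such that $\mu_n\to\mu$ weakly whenever $\int\phi\,d\mu_n\to\int\phi\,d\mu$ for all $\phi\in\mathcal D_q$. Any countable uniformly dense subset of the compactly supported continuous functions will do.

**(W2)** (Prokhorov) A sequence whose one-dimensional marginals converge weakly is tight, and so has a weakly convergent subsequence.

**(W3)** (Portmanteau) Let $\gamma_n\to\gamma$ weakly. A closed set that carries every $\gamma_n$ also carries $\gamma$. If a Borel set $Z$ carries $\gamma$ and every $\gamma_n$, and $u:Z\to[-\infty,\infty)$ is upper semicontinuous and bounded above, then $\int u\,d\gamma\ge\limsup_n\int u\,d\gamma_n$.

The last assertion reduces to the usual case $Z=\mathbb R^q$. Extend $u$ by $-\infty$ and take the upper semicontinuous envelope, which agrees with $u$ on $Z$.

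## 3. Dual Reformulation

Our assumption on the data space is

$$\Xi=C\cap(X_1\times\dots\times X_K),\qquad C\subset\mathbb R^K\text{ closed},\quad X_k\subset\mathbb R\text{ Borel}. \tag{3}$$

All closed sets and all products of Borel sets have this form. The growth condition of Gao and Kleywegt (2017) is

$$\Psi(\xi)\le L\,c(\xi,\zeta_0)\quad\text{for all }\xi\in\Xi,\text{ for some }L\ge0\text{ and }\zeta_0\in\Xi. \tag{4}$$

If $\mathsf d$ is bounded, then (4) makes $\Psi$ bounded above. Every continuous metric on $[0,1]^K$ is bounded, including every metric induced by a norm. Unbounded metrics are treated in Sections 3.1 and 4.

**Theorem 1 (Strong duality).** *Let $\Xi$ satisfy (3), and let $\Psi:\Xi\to\mathbb R$ be upper semicontinuous. Suppose that $\Psi$ is bounded above, as is the case when (4) holds and $\mathsf d$ is bounded. Then $v_P=v_D$, and the supremum in (1) is attained.*

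The proof works with the following countable family of bounded functions on $Z$:

$$\min\{c,m\}-r,\qquad \pm\Big(\phi(\xi_k)-\int\phi\,dF_k\Big),\qquad \pm\Big(\psi(\zeta)-\int\psi\,d\nu\Big), \tag{5}$$

where $m\in\mathbb N$, $1\le k\le K$, $\phi\in\mathcal D_1$ and $\psi\in\mathcal D_K$. List them as $g_1,g_2,\dots$, each multiplied by a positive constant so that $|g_j|\le2^{-j}$.

Lemma 1 is the easy inequality. Lemma 2 says that a good point exists at any prices, and Lemma 3 assembles such points into a feasible coupling. We prove the last two here; the short proof of Lemma 1 is in the Appendix.

**Lemma 1 (Weak duality).** $v_P\le v_D$.

**Lemma 2 (Pointwise bound).** *For all $n$ and all $a\in\mathbb R^n_+$, we have $\sup_Z\big[\Psi-\sum_{j\le n}a_jg_j\big]\ge v_D$.*

**Lemma 3 (Greedy construction).** *Assume (3). Let $u:Z\to[-\infty,\infty)$ be upper semicontinuous and bounded above, and let $v\in\mathbb R$ satisfy*

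$$\sup_Z\Big[u-\sum_{j\le n}a_jg_j\Big]\ge v\qquad\text{for all }n\text{ and all }a\in\mathbb R_+^n. \tag{6}$$

*Then $\int u\,d\gamma\ge v$ for some $\gamma\in\Gamma$.*

*Proof of Lemma 2.* Collect the terms of each type in (5) and use $\min\{c,m\}\le c$. This gives

$$\sum_{j\le n}a_jg_j(\xi,\zeta)\le\lambda\big(c(\xi,\zeta)-r\big)+\sum_kf_k(\xi_k)+h(\zeta), \tag{7}$$

where $\lambda\ge0$, and $f_k,h$ are bounded continuous functions with $\int f_k\,dF_k=\int h\,d\nu=0$. If $s$ is the supremum in the lemma, then

$$\Psi(\xi)-\sum_kf_k(\xi_k)-\lambda c(\xi,\zeta)\le s-\lambda r+h(\zeta)\qquad\text{on }Z.$$

Taking the supremum over $\xi$ and integrating against $\nu$ gives $v_D\le J(\lambda,f)\le s$. □

*Proof of Lemma 3.* Fix $n$ and put $G=(g_1,\dots,g_n)$, so that $\|G\|\le1$ in the Euclidean norm. Write $S^+$ for the coordinatewise positive part of a vector $S$. Start from $S_0=0$. For $i=1,\dots,n^2$, use (6) with $a=\frac2nS_{i-1}^+$ to choose $z_i\in Z$ such that

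$$u(z_i)-\frac2n\big\langle S_{i-1}^+,G(z_i)\big\rangle\ge v-\frac1n,$$

and set $S_i:=S_{i-1}+G(z_i)$. Since $(s+t)^+\le|s^++t|$ for real $s$ and $t$,

$$\|S_i^+\|^2-\|S_{i-1}^+\|^2\le2\big\langle S_{i-1}^+,G(z_i)\big\rangle+1\le n\big(u(z_i)-v\big)+2.$$

Let $\gamma_n$ be the empirical distribution of $z_1,\dots,z_{n^2}$, so that $S_{n^2}=n^2\int G\,d\gamma_n$. Summing over $i$ and dividing by $n^3$ yields

$$n\sum_{j\le n}\Big[\Big(\int g_j\,d\gamma_n\Big)^+\Big]^2\le\int u\,d\gamma_n-v+\frac2n. \tag{8}$$

The left side is nonnegative, and the right side is at most $\sup u-v+2$. Therefore

$$\liminf_n\int u\,d\gamma_n\ge v,\qquad\limsup_n\int g_j\,d\gamma_n\le0\quad\text{for every }j. \tag{9}$$

Both signs occur in (5). Hence, by (9) and (W1), the laws of $\xi_k$ and $\zeta$ under $\gamma_n$ converge weakly to $F_k$ and $\nu$. By (W2), a subsequence of $(\gamma_n)$ converges weakly on $\mathbb R^{2K}$ to some $\gamma$ with these marginals. The marginals force $\xi_k\in X_k$ and $\zeta\in\Xi$ almost surely under $\gamma$, and (W3) gives $\xi\in C$ almost surely. Thus $\gamma(Z)=1$.

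Now apply (W3) to $u$ and to $-\min\{c,m\}$. By (9), we get $\int u\,d\gamma\ge v$ and $\int\min\{c,m\}\,d\gamma\le r$ for all $m$. Monotone convergence gives $\int c\,d\gamma\le r$, so $\gamma\in\Gamma$. □

*Proof of Theorem 1.* We have $v_D\le J(0,0)=\sup\Psi<\infty$. If $v_D=-\infty$, the claim follows from Lemma 1 and $\Gamma\ne\emptyset$. Otherwise, Lemma 2 allows us to apply Lemma 3 with $u(\xi,\zeta)=\Psi(\xi)$ and $v=v_D$. The resulting $\gamma\in\Gamma$ satisfies $v_D\le\int\Psi\,d\gamma\le v_P\le v_D$. □

### 3.1. The Role of the Assumptions

Neither (3) nor the boundedness assumption can simply be omitted. In both examples below, $\Psi$ and $c$ are continuous and (4) holds. The first adapts a familiar construction on a triangle (see Beiglböck et al. 2012).

**Example 1 (A Borel data space with a duality gap).** Write $\operatorname{fr}(t)$ for the fractional part of $t$, and let

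$$\Xi=\big\{\xi\in[0,2)^2:\ \operatorname{fr}(\xi_1)<\operatorname{fr}(\xi_2)\ \text{ or }\ |\xi_1-\xi_2|=1\big\}.$$

Let $\nu$ be the law of $(U,(U+1)\bmod2)$, where $U$ is uniform on $[0,2)$. Take $\Psi(\xi)=-|\xi_1-\xi_2|$, $\mathsf d(x,y)=\|x-y\|_\infty$ and $\rho=1$, so that $c\le r$.

Under a feasible distribution, $\operatorname{fr}(\xi_2)-\operatorname{fr}(\xi_1)$ is nonnegative and has mean zero. Hence $|\xi_1-\xi_2|=1$ almost surely, and $v_P=-1$. On the other hand, $c\le r$ gives

$$J(\lambda,f)\ge\int f_1\,dF_1+\int f_2\,dF_2+\Psi(\xi)-f_1(\xi_1)-f_2(\xi_2)\qquad\text{for all }\xi\in\Xi.$$

Average this over $\xi=(t,t+\epsilon)$, with $t$ uniform on $[0,1-\epsilon)\cup[1,2-\epsilon)$. At these points $\Psi=-\epsilon$. As $\epsilon\downarrow0$, the laws of both coordinates converge in total variation to the uniform law on $[0,2)$. Since the $f_k$ are bounded, $J(\lambda,f)\ge0$. Thus $v_D\ge0>v_P$.

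**Example 2 (An unbounded ground metric with a duality gap).** Let $\Xi=\mathbb R^K$, let $\nu$ be standard normal, and take $p=1$ and $\rho>0$. Define an injection $T:[0,1]^K\to\mathbb R^{K+1}$ by $T(x)=(F_1^{-1}(x_1),\dots,F_K^{-1}(x_K),0)$ on the open cube and $T(x)=(x,1)$ on its boundary. The metric $\mathsf d(x,y)=\|T(x)-T(y)\|$ gives $c(\xi,\zeta)=\|\xi-\zeta\|$.

The loss $\Psi(\xi)=\xi_1$ satisfies (4), and the marginal constraints give $v_P=0$. If $\lambda<1$, the supremum in (2) is infinite because the $f_k$ are bounded. If $\lambda\ge1$, the choice $\xi=\zeta$ gives $J(\lambda,f)\ge\rho$. Thus $v_D\ge\rho>v_P$.

## 4. Applications to Unbounded Losses

For a loss that is not bounded above, one can enlarge the class of potentials, or keep it and compute the resulting dual value.

### 4.1. Losses with a Separable Majorant

**Corollary 1.** *Assume (3). Let $\Psi:\Xi\to\mathbb R$ be upper semicontinuous with $\Psi(\xi)\le\sum_kb_k(\xi_k)$, where each $b_k:\Xi_k\to\mathbb R$ is continuous and $F_k$-integrable. Then $v_P$ is attained, and it equals the infimum of $J(\lambda,f)$ over $\lambda\ge0$ and $f_k\in b_k+B(\Xi_k)$.*

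*Proof of Corollary 1.* Apply Theorem 1 to $\Psi-\sum_kb_k$, and add $\sum_k\int b_k\,dF_k$ to both sides. □

This is the type of growth assumption used by Eckstein et al. (2020, Corollary 1), here for real coordinates and without continuity of the cost. It follows from (4) when $c(\xi,\zeta)=\|\xi-\zeta\|^p$ and $\nu$ has a finite $p$-th moment. In particular, these potentials close the gap in Example 2.

### 4.2. The Dual Value under Arbitrary Growth

Let $\kappa\in[0,\infty]$ be the infimum of the numbers $L\ge0$ for which some $\nu$-integrable $w:\Xi\to[0,\infty]$ satisfies

$$\Psi(\xi)\le L\,c(\xi,\zeta)+w(\zeta)\qquad\text{on }Z. \tag{10}$$

This is the analogue of the growth rate in Gao and Kleywegt (2016).

**Proposition 1.** *Assume (3), and let $\Psi:\Xi\to\mathbb R$ be upper semicontinuous. If $\kappa=\infty$, then $v_D=\infty$. Otherwise,*

$$v_D=\sup_{\gamma\in\Gamma}\Big\{\int\Psi\,d\gamma+\kappa\Big(\rho^p-\int c\,d\gamma\Big)\Big\}. \tag{11}$$

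*In particular, $v_P=v_D$ whenever $\kappa=0$.*

Thus the dual with bounded potentials credits unused transport budget at the rate $\kappa$. In Example 2 we have $\kappa=1$, and the gap is exactly $\rho$.

## 5. Concluding Remarks

For upper semicontinuous losses bounded above on spaces of the form (3), strong duality follows from the estimate (8) and one weak limit. The same estimate controls both feasibility and optimality, and it treats the budget and the marginal constraints alike. Applying Lemma 3 to a shifted loss also determines the dual value when the loss is not bounded above.

## Appendix. Technical Proofs

*Proof of Lemma 1.* Let $\gamma\in\Gamma$ and suppose $J(\lambda,f)<\infty$. Write $\Phi(\zeta)$ for the supremum in (2). Almost surely under $\gamma$,

$$\Psi(\xi)\le\sum_kf_k(\xi_k)+\lambda c(\xi,\zeta)+\Phi(\zeta).$$

The right side has an integrable positive part, so integration gives

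$$\int\Psi\,d\gamma+\lambda\Big(r-\int c\,d\gamma\Big)\le J(\lambda,f). \tag{12}$$

The second term on the left is nonnegative. □

*Proof of Proposition 1.* If $J(\lambda,f)<\infty$, then (10) holds with $L=\lambda$ and $w=\Phi^++\sum_k\|f_k\|_\infty$. Hence $\lambda\ge\kappa$. This proves the first assertion and, together with (12), the inequality "$\ge$" in (11).

For the reverse inequality, fix $L>\kappa$ and $w$ as in (10). Then $v_D\le J(L,0)<\infty$, and we may suppose that $v_D>-\infty$. We may also take $w$ lower semicontinuous. Indeed, outer regularity provides open sets $U_m\supset\{w>m\}$ with $\nu(U_m)\le\nu(w>m)+2^{-m}$, and $\sum_{m\ge0}\mathbf 1_{U_m}$ is then an integrable, lower semicontinuous majorant of $w$.

The function $u(\xi,\zeta):=\Psi(\xi)-Lc(\xi,\zeta)-w(\zeta)$ is now upper semicontinuous with values in $[-\infty,0]$. Given $a\in\mathbb R^n_+$, let $s=\sup_Z[u-\sum_{j\le n}a_jg_j]$, and take $\lambda,f,h$ from (7). Whenever $w(\zeta)<\infty$,

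$$\Psi(\xi)-\sum_kf_k(\xi_k)-(\lambda+L)c(\xi,\zeta)\le s-\lambda r+h(\zeta)+w(\zeta)\qquad\text{for all }\xi\in\Xi.$$

It follows that $v_D\le J(\lambda+L,f)\le s+Lr+\int w\,d\nu$. So (6) holds with $v=v_D-Lr-\int w\,d\nu$, and Lemma 3 gives $\gamma\in\Gamma$ with

$$\int\Psi\,d\gamma+L\Big(r-\int c\,d\gamma\Big)\ge v_D.$$

The right side of (11) is therefore at least $v_D-(L-\kappa)r$. Let $L\downarrow\kappa$. □

## Endnotes

1. The coordinatewise quantile map inverts $F$ almost surely under every distribution with marginals $F_k$. Transport between the associated subcopulas is therefore the same as transport on $\Xi$ with cost $\mathsf d^p(F(\xi),F(\zeta))$. This cost equals $\mathsf d_F^p$ whenever it is lower semicontinuous, for example when $\mathsf d$ and the $F_k$ are continuous or when $\Xi$ is finite. In other cases we take $\mathsf d_F^p$ to define the constraint, as the original proof does.

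2. Gao and Kleywegt (2017) do not define $B(\Xi_k)$, and Eckstein et al. (2020) quote the result with bounded continuous potentials. Theorem 1 holds for any class between the bounded continuous functions and the real-valued $F_k$-integrable Borel functions. Lemma 2 uses only the former, and the proof of Lemma 1 applies to the latter.

3. For each $t$, the set where the integrand exceeds $t$ is the projection of a Borel subset of $Z$. It is analytic, hence universally measurable (Kechris 1995, Theorem 21.10). This fact serves only to give (2) a meaning.
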